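# On the Number of Beam Patterns Needed to Achieve the Capacity of Binary "Beam-Pointing" Channels with Block Memory and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave (mmWave) transmitter usually selects its beams from a stored codebook. Li and Caire found the feedback capacity of the binary beam-pointing channel with $M$ directions, peak cost $B$ and block length $L$. For $M>2B$, their scheme draws on all $\binom MB$ beam patterns of weight $B$. We ask how few patterns achieve exactly the same capacity in this range. The answer is $M/B$ if $B$ divides $M$. Otherwise it is $M/B+\Theta(\nu+\tau)$, uniformly in all parameters. Here $\nu\sim 2\log p/\log\log p$ with $p=B/\gcd(M,B)$, and $\tau=(1-1/p)/\delta$, where $\delta$ is the probability that $\min(L,\lfloor M/B\rfloor-1)$ disjoint probes miss the user. The excess over $M/B$ is asymptotic to $\nu$ when $\tau=o(\nu)$. It is asymptotic to $\tau$ when $\nu=o(\tau)$ and $L<\lfloor M/B\rfloor$. For long blocks, one additional direction can almost double the codebook. We also obtain the asymptotic minimum rank of a square binary matrix with constant row and column sums.

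## I. Introduction

Directional transmission makes mmWave links possible, and in practice it relies on a finite list of beamformer settings. Every entry of this beam codebook has to be designed, calibrated and stored. The number of entries is therefore a hardware constraint, just as the peak power is.

Li and Caire [1] modeled beam alignment by the binary beam-pointing (BBP) channel, which has in-block memory (iBM) [2] and feedback. They found its capacity under a peak cost constraint. Later work treats state estimation [3], secrecy [4] and Gaussian versions [5]. The scheme of [1] probes uniformly random sets of directions, so it needs a very large codebook. However, [1, Example 1] gives two optimal inputs for $M=6$, $B=2$, $L=1$, one with six patterns and one with three. This raises the question of how small an optimal codebook can be.

Support sizes of optimal inputs have long been studied for memoryless channels [6], [7], and beam codebook sizes have been studied under beam squint [8]. For the BBP channel the question leads to binary matrices. Brualdi, Manber and Ross [9] studied the minimum rank of an $M\times M$ binary matrix with all line sums $B$, which lies between $\lceil M/B\rceil$ and $\lfloor M/B\rfloor+B$. Jørgensen [10] showed that each rank allows only finitely many ratios $B/M$.

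Determinant bounds were applied to uniform hypergraphs with few edges in [11]. Håstad [12] and Alon and Vũ [13] built binary systems of order $n$ whose solutions have size $n^{n/2-o(n)}$. Prescribed integers are realized as binary determinants in [14], and as determinants or denominators of binary systems of nearly minimal order in [15], [16]. A beam codebook must meet further requirements. Its patterns must both have equal weight and cover the directions uniformly, with $M$ and $B$ prescribed. With feedback, they must also fit together into long disjoint probing sequences.

*Contribution:* For $M>2B$, we determine the excess of the minimum codebook size over $M/B$ up to an absolute constant factor, for every block length. The excess has two causes: the arithmetic of $B/M$, and the need for disjoint probes. We find the leading constant when the first dominates. We also find it when the second dominates, provided that $L<\lfloor M/B\rfloor$ or that $M \bmod B$ divides $B$. The same arguments settle the minimum rank problem of [9] asymptotically.

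*Organization:* Section II gives the model. Section III states and proves the results. Section IV computes some exact values, and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, and $(x,y]$ is an interval of integers. Sets are identified with their indicator vectors, $\mathbf 1$ is the all-one vector, and $w(A)=\sum_{m\in A}w_m$. Logarithms have base 2. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. System Model

We use the channel of [1] with an integer peak cost $B\ge1$. The direction $S$ is uniform on $[M]$, fixed during a block of $L$ channel uses, and independent across blocks. It is known to the receiver only. An input, or *pattern*, is a set $X_j\subseteq[M]$ with $|X_j|\le B$. The output is $Y_j=1$ if $S\in X_j$ and $Y_j=0$ otherwise. It is fed back with unit delay.

**Definition 1.** A *beam codebook* $\mathcal C$ is a set of nonempty patterns. Its capacity $C(\mathcal C)$ is the capacity when every input must be empty or belong to $\mathcal C$. We write $N(M,B,L)$ for the least size of a codebook whose capacity equals the unrestricted capacity $C$.

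A code tree assigns an input to each output history within a block. By [2], the capacity of a point-to-point channel with iBM is $1/L$ times the maximum mutual information between a random code tree and the receiver's observations in one block. Our channel is deterministic given $S$, so
$$C(\mathcal C)=\frac1L\max H(Y^L\mid S),\tag{1}$$
where the maximum is over random code trees with inputs in $\mathcal C\cup\{\emptyset\}$, drawn independently of $S$.

If $M\le 2B$, two complementary patterns achieve one bit per use. We therefore assume $M>2B$ and put
$$M=KB+r\ \ (0\le r<B),\qquad p=\frac{B}{\gcd(M,B)},\qquad \ell=\min(L,K-1),\qquad \delta=1-\frac{\ell B}{M}.$$

**Definition 2.** A *$\kappa$-sweep* in $\mathcal C$ is a random sequence $A_1,\dots,A_\kappa$ of pairwise disjoint $B$-element patterns of $\mathcal C$ with $\Pr[m\in A_j]=B/M$ for all $m$ and $j$. Its *missed set* is $U=[M]\setminus\bigcup_jA_j$.

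To construct a sweep, it suffices to make $\Pr[m\in U]$ independent of $m$ and then order the patterns uniformly at random. A *tiling* of a set is a partition of it into $B$-element patterns. The members of a fixed family of disjoint $B$-element sets are called *sectors*.

## III. Main Results

For $x\ge2$, let $\nu(x)\ge2$ solve $\nu^\nu=x^2$, so that $\nu(x)\sim2\log x/\log\log x$. For $r>0$ put
$$\nu=\nu(p),\qquad \tau=\frac{1-1/p}{\delta},\qquad \sigma=\begin{cases}0,&L<K,\\[2pt] (r/B-1/p)/\delta,&L\ge K.\end{cases}$$

**Theorem 1.** Let $M>2B$. If $B\mid M$, then $N(M,B,L)=M/B$. Otherwise the excess $s=N(M,B,L)-M/B$ satisfies
$$s\ \ge\ \max\Big\{\frac{\nu\log\nu}{\log\nu+3},\ \tau\Big\},\tag{2}$$
$$s\ \le\ \nu+O\Big(\frac{\nu}{\log\nu}+\tau\Big),\tag{3}$$
$$s\ \le\ \tau+\sigma+O\big(\sqrt\tau+\nu\big).\tag{4}$$

Thus $s=\Theta(\nu+\tau)$ whenever $B\nmid M$. If $\tau=o(\nu)$, then $s\sim\nu$. If $\nu=o(\tau)$, and $L<K$ or $r\mid B$, then $\sigma=0$ and $s\sim\tau$. Since $\tau+\sigma\le M/B$, we also have
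$$N(M,B,L)\le 2M/B+O\big(\sqrt{M/B}+\nu\big).$$
Section IV shows that the factor 2 cannot be lowered.

**Corollary 1.** If $M>2B$ and $B\nmid M$, the minimum real rank of an $M\times M$ binary matrix with all row and column sums $B$ is $M/B+\nu+O(\nu/\log\nu)$.

### A. Converse

Let $\beta=B/M$, and let $T$ be the position of the first 1 in the output, with $T=\infty$ if there is none. Define a distribution on $\{0,1\}^L$ by
$$P^*(y)=\begin{cases}\beta\,2^{j-L},&T=j\le\ell,\\ \delta\,2^{\ell-L},&T>\ell.\end{cases}$$
This is the output law behind the capacity formula of [1]. We first show that it is forced for every state.

**Lemma 1.** We have $LC=H(P^*)$. If $C(\mathcal C)=C$, then $\mathcal C$ contains an $\ell$-sweep.

*Proof.* Let $P_m$ be the output law given $S=m$. Up to an additive constant, $-\log P^*$ equals $\omega_j=\log(\delta/\beta)+\ell-j\ge0$ when $T=j\le\ell$, and zero when $T>\ell$. Hence
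$$H(Y^L\mid S)=H(P^*)-\sum_{j\le \ell}\omega_j\big(\beta-\Pr[T=j]\big)-\frac1M\sum_mD(P_m\|P^*).$$
Let $A_1,A_2,\dots$ be the inputs on the all-zero branch of the code tree. Then $T=j$ exactly when $S\in A_j\setminus\bigcup_{i<j}A_i$, so $\Pr[T=j]\le\beta$. It follows that $H(Y^L\mid S)\le H(P^*)$, with equality if and only if every $P_m$ equals $P^*$. The full codebook attains equality by Lemma 4 below, applied to a uniformly random $(K-1)$-sweep.

Equality gives $\Pr[m\in A_j\setminus\bigcup_{i<j}A_i]=\beta$ for all $m$ and all $j\le\ell$. Summing over $m$ shows that $A_1,\dots,A_\ell$ are almost surely disjoint and of size $B$. ∎

Given an $\ell$-sweep, put $x_A=\Pr[A\text{ occurs}]/(\ell\beta)$. Then
$$\sum_Ax_AA=\mathbf 1,\qquad\text{and hence}\qquad\sum_Ax_A=M/B.\tag{5}$$

**Lemma 2.** Let $r>0$. If $n$ sets of size $B$ satisfy (5) with nonnegative weights, then $n-M/B\ge\nu\log\nu/(\log\nu+3)$.

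*Proof.* By Carathéodory's theorem for cones, we may assume that the sets are linearly independent and that $0<x_A\le1$. Put $s=n-M/B=\sum_A(1-x_A)$. Call $A$ *heavy* if $x_A>1/2$ and *light* otherwise. Heavy sets are pairwise disjoint. The number $t$ of light sets satisfies $t\le2s$, and $t\ge1$ because $B\nmid M$.

Let $x$ be the vector of light weights, and let $a_m\in\{0,1\}^t$ record which light sets contain $m$. Then $x$ satisfies the following equations:

- $a_m\cdot x=1$, if $m$ lies in no heavy set;
- $(a_m-a_{m'})\cdot x=0$, if $m$ and $m'$ lie in the same heavy set.

They determine $x$, since a nonzero homogeneous solution would extend to a linear dependence among all $n$ sets. Choose $t$ independent equations, with matrix $E$. By Cramer's rule, the light weights are integer multiples of $1/\det E$. So are the heavy weights $1-a_m\cdot x$, and so is their total $M/B$. Thus $p\le|\det E|$.

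The entries of $E$ lie in $\{0,\pm1\}$, and every row satisfies $\sum_i|E_{ji}|x_i\le1$. Indeed, for an equation from a heavy set $A$ this sum is at most $2(1-x_A)$. Multiply column $i$ by $\sqrt{1+tx_i}$. Every row then has squared norm at most $2t$. Hadamard's inequality and $1+tx_i\ge t^{x_i}$ give
$$p^2\le\prod_{i=1}^t\frac{2t}{1+tx_i}\le2^t\,t^{\sum_i(1-x_i)}\le(8s)^s.$$
If $s\le\nu$, this yields $s(\log\nu+3)\ge\nu\log\nu$. If $s>\nu$, there is nothing to prove. ∎

The second bound uses the disjointness of the probes.

**Lemma 3.** Let $r>0$. If an $\ell$-sweep uses $n$ patterns, then $n-M/B\ge\tau$.

*Proof.* Consider the system $w\ge0$, $w(A)=1$ for all $n$ patterns. It is solved by $w=\mathbf 1/B$. It therefore has a basic solution $w$, whose support $F$ has at most $n$ elements. By (5), $w([M])=M/B$.

Choose an integer $j$ with $jM/B\equiv1/p\pmod 1$. For $m\in F$, define $w'_m\in(0,1]$ by $w'_m\equiv jw_m\pmod1$, and set $w'_m=0$ elsewhere. Every pattern $A$ meets $F$, so $w'(A)$ is a positive integer. By (5), $w'([M])\ge M/B$, and hence
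$$n-\frac MB\ \ge\ \sum_{m\in F}(1-w'_m).\tag{6}$$

The complement of the missed set $U$ is a disjoint union of patterns. Therefore $w'(U)\equiv w'([M])\equiv1/p\pmod1$. The sum $\sum_{m\in F\cap U}(1-w'_m)$ is nonnegative and congruent to $-1/p$, so it is at least $1-1/p$. Every direction is missed with probability $\delta$. Taking expectations shows that the right side of (6) is at least $(1-1/p)/\delta$. ∎

Lemmas 1–3 prove (2). When $r=0$, (5) gives $N\ge M/B$.

### B. Achievability

The following scheme turns a sweep into an optimal input. All its random choices can be made in advance, so it defines a random code tree.

**Algorithm 1.**

1. Draw a sweep, and send $A_1,\dots,A_\ell$ in turn until a 1 is fed back.
2. If $L\ge K$ and the first $K-1$ outputs are zero, continue as in the proof of Lemma 4.
3. After the first 1, toss a fair coin at each remaining use, and send either the pattern that produced this 1 or the empty pattern.

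Call a set *coverable* if it lies in the union of two disjoint members of $\mathcal C\cup\{\emptyset\}$.

**Lemma 4.** Under each of the following conditions, $\mathcal C$ produces the law $P^*$ for every state:

(a) $L<K$, and $\mathcal C$ contains an $L$-sweep;

(b) $\mathcal C$ contains a $(K-1)$-sweep whose missed set is always coverable;

(c) $r\ge B/2$, and $\mathcal C$ contains a $K$-sweep whose missed set is always coverable.

*Proof.* Steps 1 and 3 prove (a). In the other cases, let $X,X'$ be the two covering patterns, in random order. We need
$$\Pr[T=K+i\mid S=m]=\frac{B+r}{M}\,2^{-i-1}\qquad(i\ge0).$$
For (b), send $X$ or $X'$ according to a fresh fair coin at every use of Step 2.

For (c), send $A_K,X,X'$ at times $K+I_1,K+I_2,K+I_3$ and stay silent otherwise, stopping at the end of the block. Take a uniform $V\in[0,1]$ and an independent $J$ with $\Pr[J=i]=2^{-i}$ for $i\ge1$, and put
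$$I_1=\mathbb 1\Big\{V\le\tfrac{B-r}{2B}\Big\},\qquad I_2=1+\mathbb 1\Big\{V\le\tfrac{B-r}{2r}\Big\},\qquad I_3=2+J\cdot\mathbb 1\Big\{V\le\tfrac{B+r}{4r}\Big\}.$$
The three thresholds increase and are at most $3/4$, so $I_1<I_2<I_3$. Thus
$$M\Pr[T=K+i\mid S=m]=B\Pr[I_1=i]+\tfrac r2\Pr[I_2=i]+\tfrac r2\Pr[I_3=i].$$
Substitution for $i=0,1,2$ and $i\ge3$ gives $(B+r)2^{-i-1}$. ∎

When $r=0$, condition (b) holds for $K$ sectors, so $N=M/B$. From now on $r>0$. Merging directions into groups of $\gcd(M,B)$ leaves $P^*$ and all the bounds unchanged. We may therefore assume $B=p$.

**Lemma 5.** Let $M-M'$ be a nonnegative multiple of $B$. Suppose that a codebook on $M'$ directions contains a $\kappa$-sweep with $\kappa\ge\ell M'/M$. Adding $(M-M')/B$ sectors gives a codebook on $M$ directions with an $\ell$-sweep.

*Proof.* Round $\ell M'/M$ up or down at random to an integer $J$ with the same mean. Then $J\le\kappa$ and $0\le\ell-J\le(M-M')/B$. Take the first $J$ patterns of the given sweep and $\ell-J$ uniformly chosen new sectors. Every direction is covered with probability $\ell B/M$. ∎

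If $L<K-1$, let $K'\ge2$ be least such that $M'=K'B+r\ge(B+r)/\delta$. Then
$$K'\le K,\qquad \ell M'/M\le K'-1,\qquad M'/(B+r)\le1/\delta+1.$$
By Lemmas 1, 4(a) and 5, the excess for $(M,B,L)$ is at most that for $(M',B,K'-1)$. The latter has the same $\nu$, has $\sigma=0$, and has $\tau$ larger by at most 1. So it suffices to prove (3) and (4) when
$$\ell=K-1,\qquad\delta=(B+r)/M,\qquad\text{and thus}\quad \tau=\Theta(K).\tag{7}$$

Both proofs use the following result, which is proved in Section III-C.

**Proposition 1.** Let $u,q$ be positive integers with $1/3\le u/q\le2/3$. There is a list of $q$ subsets of $[q]$, each of size $u$, that covers every point exactly $u$ times and has at most $\nu(q)+O(\nu(q)/\log\nu(q))$ distinct members. Moreover, there are disjoint sets $U_0,G\subseteq[q]$ with $|G|\le q/100$ such that all but $O(\log\nu(q))$ of the distinct members have the form $U_0\cup E$, with $E\subseteq G$ and $|E|=|G|/2$.

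We use it only for $q\le5p$, where $\nu(q)\le\nu+O(1)$.

**Lemma 6.** Let $W\subseteq Z\subseteq[M]$ with $|Z|=K_0B+r$. Let $u\in\{r,B+r\}$ satisfy $u\ge B/2$ and $|W|\ge3u/2$. There are a codebook of size $O(\nu+K_0)$ and a random $u$-element set $U\subseteq W$ such that:

- every point of $W$ lies in $U$ with probability $u/|W|$;
- $U$ is always coverable, and $Z\setminus U$ always has a tiling from the codebook.

If $u\le3B/2$, the size can be taken to be at most $\nu+O(\nu/\log\nu+K_0)$.

*Proof.* Order $Z$ so that $W$ comes first. Split $W$ into one interval of length $q\in[3u/2,5u/2)$ and $O(K_0)$ intervals of length $u$. Apply Proposition 1 to the first interval. Let $U$ be each entry of the resulting list with probability $1/|W|$, and each of the other intervals with probability $u/|W|$. This gives the first property.

Put in the codebook the $2K_0$ intervals obtained by cutting $Z$ into lengths $B$ from the left and from the right. For each $U$, cut $Z\setminus U$ in order into groups of $B$. Since $U$ lies in an interval shorter than $5B$, only $O(1)$ of these groups are new. Add them, and add two patterns that partition $U$. The total is $O(\nu+K_0)$.

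If $u\le3B/2$, treat the sets $U_0\cup E$ more economically. Fix $A_0\subseteq Z\setminus(U_0\cup G)$ of size $B-|G|/2$, which is possible because $|Z|\ge u+B$. Fix one tiling of $Z\setminus(A_0\cup U_0\cup G)$. The single pattern $A_0\cup(G\setminus E)$ completes it to a tiling of $Z\setminus(U_0\cup E)$. As $|U_0\cup G|\le2B$, one pair of patterns covers all these sets. So each costs one pattern, after $O(K_0)$ shared ones. ∎

*Proof of (3).* Apply Lemma 6 with $W=Z=[M]$. If $r<B/2$, take $u=B+r$ and use Lemma 4(b). Otherwise take $u=r$ and use Lemma 4(c). The bound follows from (7). ∎

*Proof of (4).* We let many missed sets share their patterns by placing them periodically. Partition $[M]$ into $K$ sectors, all in the codebook, and a spare set $D_0$ of size $r$. Put
$$g=\min\big(p,\lceil\delta^{-1/2}\rceil\big),\qquad a=\lceil gr/B\rceil,\qquad n=\Big\lfloor\frac{K-2}{a+g}\Big\rfloor.$$
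Since $(a+g)B\ge g(B+r)$, we have $ng\le1/\delta$. In particular, if $g<p$, then both $n$ and $1/(p\delta)$ are at most $\delta^{-1/2}$.

Form $n$ disjoint groups of $a+g$ sectors. In each group, lay the first $a$ sectors end to end as $(0,aB]$, and mark the $g$ *gaps* $((i-1)r,ir]$, $i\in[g]$. Pair the gaps with the other $g$ sectors of the group. Each gap and its partner form a set of size $B+r$, which we make the missed set with probability $\delta$.

To tile the complements, join the $i$-th sectors of all $n$ groups into a *strand* $(0,nB]$, for each $i\in[a]$. If a gap ends at an interior position $x$ of the $i$-th sector, add to the codebook the strand's intervals
$$(jB+x,\,(j+1)B+x],\qquad 0\le j\le n-2.$$
There are at most $g$ such positions in a group, and at most $p-1$ when $g=p$. In both cases this adds at most $\tau+\delta^{-1/2}$ patterns.

A gap in group $j$ meets one or two strands, each in an interval $((j-1)B+x,(j-1)B+y]$ with $0\le x<y\le B$. The intervals with offset $x$ tile $(x,(j-1)B+x]$, and those with offset $y$ tile $((j-1)B+y,(n-1)B+y]$. Offsets $0$ and $B$ refer to the sectors themselves. This leaves the two ends $(0,x]$ and $((n-1)B+y,nB]$, which do not depend on $j$.

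The ends of the affected strands, together with $D_0$, have total size $B$ or $2B$. Split them into one or two patterns. Over all gaps, this adds at most $2g$ patterns. The sectors outside the affected strands, other than the partner, complete the tiling.

Let $W$ be the set of directions in no gap and no partner. It contains $D_0$ and two sectors, so $|W|\ge\frac32(B+r)$. It meets at most $a+g+1$ sectors outside the groups. It meets at most one sector of each group, and none if $g=p$. Hence it meets $O(\delta^{-1/2})$ sectors in all.

Let $Z$ be the union of these sectors and $D_0$. With the remaining probability $|W|/M$, draw the missed set from Lemma 6 with $u=B+r$, and use the sectors outside $Z$ unchanged. This adds $O(\nu+\delta^{-1/2})$ patterns. Every direction is now missed with probability $\delta$, and Lemma 4(a) proves (4) for $L=K-1$.

For $L\ge K$, the missed sets must also be coverable. A gap inside one sector needs nothing more. For a gap that meets two sectors, add the gap itself as a pattern. There are at most $n(a-1)$ such gaps. We have $a-1=r-1$ if $g=p$, and $a-1\le gr/B$ always, so $n(a-1)\le\sigma+\delta^{-1/2}$. Lemma 4(b) completes the proof. ∎

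*Proof of Corollary 1.* The rows of such a matrix sum to $B\mathbf 1$. So some linearly independent rows satisfy (5) with positive weights, and Lemma 2 gives the lower bound. For coprime $M,B$, take the direct sum of $K-2$ all-one $B\times B$ blocks and the matrix of Proposition 1 with $(u,q)=(B,2B+r)$. In general, replace each entry by a constant square block of order $\gcd(M,B)$. ∎

### C. Proof of Proposition 1

Put $\gamma=u/q$. Lemma 7 decomposes nearly constant vectors by repeated halving. Lemma 8 handles a sparse correction, and accounts for almost all the distinct sets.

**Lemma 7.** Let $Q\ge1$ be an integer. Suppose that $f\in\mathbb Z^q$ has sum $Qu$ and $\|f-\gamma Q\mathbf 1\|_\infty\le Q/4$. Then $f$ is a sum of $Q$ sets of size $u$, of which $O(\log 2Q)$ are distinct.

*Proof.* An integer vector $e$ with entries in $[0,c]$ and sum $cu$ is a sum of $c$ sets of size $u$. To see this, list each point $m$ consecutively $e_m$ times and deal the list cyclically to the $c$ sets. This settles the case $Q\le102$.

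For $Q\ge103$, choose $c\in\{6,7\}$ with $c\equiv Q\pmod2$. Let $e_m$ be the largest integer at most $\gamma c$ with the parity of $f_m$. Raise distinct entries by 2 until the sum is $cu$, which parity permits. Then $|e_m-\gamma c|\le2$, so $0\le e_m\le c$, and $e$ is a sum of $c$ sets.

Now replace $(f,Q)$ by $((f-e)/2,(Q-c)/2)$. This preserves the inequality $\|f-\gamma Q\mathbf 1\|_\infty\le Q/4+4$. After at most $\log Q$ steps we reach $48\le Q\le102$. There $Q/4+4\le Q/3$, so the entries of $f$ lie in $[0,Q]$ and the first paragraph applies. ∎

**Lemma 8.** There is an absolute positive integer $c_0$ with the following property. Let $k>2^{16}$ be an integer and $1\le\Omega<(k/2^{16})^k$. Let $G$ be a set of even size and $h$ an integer, with $|G|,h\ge k^{c_0}\Omega$. Suppose that $\phi\in\mathbb Z^G$ has sum zero, at most $\Omega$ nonzero entries, at most eight distinct nonzero values, and $\|\phi\|_\infty\le\Omega$. Then $\phi+h\mathbf 1$ is a sum of subsets of $G$ of size $|G|/2$, of which at most $2k+O(\log k)$ are distinct.

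Step 1 below adapts the Boolean-cube construction of [12], [13]. Encoding a prescribed integer by digits, as in Step 3, also appears in [14]–[16]. Step 2 gives the estimate needed to fit the construction inside $G$.

*Proof.* We construct an integer vector $z$ with $2k+O(\log k)$ coordinates. Call a binary vector *null* if it is orthogonal to $z$. The *cost* of an integer vector is the least number of terms needed to write it as a signed sum of null vectors.

*Step 1: a rapidly growing sequence.* Let $\mathcal D$ consist of the supports of the binary expansions of $0,\dots,k-1$. This family is closed under subsets, and $2^{|\alpha|}\le k$ for $\alpha\in\mathcal D$. Bit $i$ is set in at least $(k-2^i)/2$ of the expansions, so
$$\sum_{\alpha\in\mathcal D}|\alpha|\ge\tfrac k2\log k-k.\tag{8}$$

On the coordinate set $I_0=\{0,1\}\times\mathcal D$, let $\mu_{b,\alpha}$ be the indicator of $\{(b,x):x\supseteq\alpha\}$. By Möbius inversion these vectors form a basis of $\mathbb Z^{I_0}$, in which unit vectors have coefficients in $\{0,\pm1\}$. The indicator of $\{(b,x):|x\cap\alpha|\text{ odd}\}$ is
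$$\pi_{b,\alpha}=\sum_{\emptyset\ne\alpha'\subseteq\alpha}(-2)^{|\alpha'|-1}\mu_{b,\alpha'}.\tag{9}$$

List the pairs $(b_j,\alpha_j)$ with $a_j:=|\alpha_j|\ge8$ by nondecreasing size. List each set twice in succession, first with $b=0$ and then with $b=1$. Then $b_{j+1}\ne b_j$ and $a_{j+1}\le a_j+1$. Write $l\preceq j$ if $b_l=b_j$ and $\alpha_l\subseteq\alpha_j$. Define
$$v_j=(-1)^{a_j-1}\mu_{b_j,\alpha_j},\qquad\lambda_1=1,\qquad\lambda_{j+1}=\sum_{l\preceq j}2^{a_l-1}\lambda_l.$$
We have $2^{a_j-1}\lambda_j\le\lambda_{j+1}\le3^{a_j}\lambda_j\le k^2\lambda_j$. By (8), the logarithm of the last term is at least $2\sum_{\alpha\in\mathcal D}(|\alpha|-7)\ge k\log k-16k$. So there is an index $J$ with $\lambda_J\le\Omega<\lambda_{J+1}$.

Call $v_1,\dots,v_J$ *active*, and call the remaining basis vectors $\mu_{b,\alpha}$ *inactive*. Define $z\in\mathbb Z^{I_0}$ by requiring $z\cdot v_j=\lambda_j$ for $j\le J$ and making all inactive vectors null. Then $\|z\|_\infty\le k\Omega$ and $z\cdot\mathbf 1=0$.

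For $j<J$, put $\rho_j=v_{j+1}-\pi_{b_j,\alpha_j}$. By (9), modulo inactive vectors,
$$\rho_j\equiv v_{j+1}-\sum_{l\preceq j}2^{a_l-1}v_l,$$
so $z\cdot\rho_j=0$. The two terms defining $\rho_j$ have disjoint supports. Hence either $-\rho_j$ or $\rho_j+\mu_{b_j,\emptyset}$ is binary, and $\rho_j$ has cost at most 2.

*Step 2: every $y\in\mathbb Z^{I_0}$ orthogonal to $z$ has cost at most $k^{O(1)}\|y\|_1$.* Write $y\equiv\sum_{l\le J}y_lv_l$, where $|y_l|\le\|y\|_1$. Subtract integer multiples $\xi_j\rho_j$ to eliminate $v_J,\dots,v_2$ in turn. The coefficient of $v_1$ then vanishes by orthogonality. With $\xi_0=\xi_J=0$ and all indices at most $J$, we obtain
$$\sum_{j\succeq l}\xi_j=2^{1-a_l}(\xi_{l-1}-y_l).$$
The intervals of $\preceq$ are Boolean lattices, so Möbius inversion gives
$$|\xi_l|\le\sum_{j\succeq l}2^{1-a_j}\big(|\xi_{j-1}|+|y_j|\big).$$
Put $\Xi=\sum_l2^{a_l}|\xi_l|$. We have $\sum_{l\preceq j}2^{a_l}\le3^{a_j}$, and $2(3/2)^{a}\le2^{a}/4$ for $a\ge8$. Therefore
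$$\Xi\le\frac14\sum_j2^{a_j}\big(|\xi_{j-1}|+|y_j|\big)\le\frac\Xi2+\frac{k^2}2\|y\|_1.$$
Thus $\sum_j|\xi_j|\le k^2\|y\|_1$. The remainder $y-\sum_j\xi_j\rho_j$ is an integer combination of inactive vectors. Its norm, and hence each coefficient, is at most $k^{O(1)}\|y\|_1$. This proves the claim.

*Step 3: making the values of $\phi$ entries of $z$.* Let $\varphi$ be a nonzero value of $\phi$. The greedy expansion of $|\varphi|$ in $\lambda_1,\dots,\lambda_J$ has digits below $k^2$. So $\varphi=z\cdot t$ for some $t\in\mathbb Z^{I_0}$ with $\|t\|_\infty\le k^3$. After adding $k^3\mathbf 1$, we can write $t=\sum_{i=0}^d2^it_i$ with binary vectors $t_i$ and $d=O(\log k)$.

Put $\varphi_{d+1}=0$ and $\varphi_i=2\varphi_{i+1}+z\cdot t_i$, so that $\varphi_0=\varphi$. For each $0\le i\le d$, append to $z$ three entries $\varphi_i,\varphi_i,-\varphi_i$, with unit vectors $e_i,e'_i,\bar e_i$. Take these vectors to be zero for $i=d+1$. The vectors
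$$e_i+\bar e_i,\qquad e'_i+\bar e_i,\qquad\bar e_i+e_{i+1}+e'_{i+1}+t_i$$
are null. Hence $e_i-2e_{i+1}-t_i$ has cost at most 4, and $e_0-t$ has cost $O(k^3)$.

Do this for each nonzero value of $\phi$. Now $z$ has $2k+O(\log k)$ coordinates, and $\|z\|_1\le k^{O(1)}\Omega$. For each $m$ with $\phi_m\ne0$, let $F_m$ be the unit vector $e_0$ belonging to the value $\phi_m$. The sum of the corresponding vectors $t$ is orthogonal to $z$, because $\phi$ has sum zero. By Step 2, $\sum_mF_m$ has cost at most $k^{O(1)}\Omega$.

*Step 4: passing to sets.* Split $G$ into equal parts $G^+,G^-$, with the support of $\phi$ in $G^+$. Take a cheapest representation of $\sum_mF_m$. Assign its negative terms to distinct unused points of $G^+$, and its positive terms to distinct points of $G^-$. There is room if $c_0$ is large enough. Assign the zero vector to all other points. Each $m\in G$ now carries a binary vector $F_m$, and
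$$z\cdot F_m=\phi_m,\qquad\sum_{m\in G^+}F_m=\sum_{m\in G^-}F_m.$$

For each coordinate $i$, put $\zeta_i(m)=\pm F_m(i)$ for $m\in G^\pm$. Then each $\zeta_i$ has sum zero, and $\sum_iz_i\zeta_i=\phi$. Both $G^-+\zeta_i$ and $G^+-\zeta_i$ are sets of size $|G|/2$. Take the first $z_i$ times if $z_i>0$, and the second $|z_i|$ times if $z_i<0$. The total is $\phi+h^-G^-+h^+G^+$, with $h^\pm\le\|z\|_1\le h$. Adding copies of $G^-$ and $G^+$ finishes the proof. ∎

*Proof of Proposition 1.* For bounded $q$, use the cyclic shifts of an interval. For large $q$, let $k>2^{16}$ be least such that $(k/2^{16})^k>q$. Substituting into $2\log q=\nu(q)\log\nu(q)$ shows that
$$2k\le\nu(q)\Big(1+\frac{35}{\log\nu(q)}\Big)+2.\tag{10}$$
Put $R=k^{c_0+1}$, $\Omega=9q/R$ and $V=\lfloor q/R^2\rfloor$. For large $q$ we have $R^2\le q$, so $V\ge q/(2R^2)$.

Write each of $q$ and $u$ as a sum of $V$ integers that differ by at most one, and pair up the summands. This gives at most four distinct pairs $(Q_c,P_c)$, with multiplicities $V_c$. Label them so that $V_1\ge V/4$. We have $R^2\le Q_c\le2R^2$ and $|P_c-\gamma Q_c|\le2$. The integers $\epsilon_c=uQ_c-qP_c$ therefore satisfy $|\epsilon_c|\le2q$ and $\sum_cV_c\epsilon_c=0$.

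Fix $G\subseteq[q]$ of even size between $q/200$ and $q/100$, and a disjoint set $U_0$ of size $u-|G|/2$. Choose integer vectors $\psi_c$ with sums $\epsilon_c$ and disjoint supports in $G$. Give $\psi_c$ exactly $\lfloor|\epsilon_c|/R\rfloor$ entries equal to $R\operatorname{sign}\epsilon_c$, and at most one further nonzero entry, of smaller magnitude. The supports have total size at most $8q/R+4\le\Omega$.

The vector $\phi=-\sum_cV_c\psi_c$ has sum zero, at most eight distinct nonzero values, and $\|\phi\|_\infty\le q/R$. Put $\eta=\lfloor R^2/20\rfloor$ and $h=\eta V_1\ge q/320$. Since $k^{c_0}\Omega=9q/k<q/1000$, Lemma 8 applies. Adjoin $U_0$ to each set it provides. We obtain sets of size $u$, at most $2k+O(\log k)$ of them distinct, with sum
$$\phi+h\chi,\qquad\text{where }\chi=G+2U_0.$$

It remains to decompose $u\mathbf 1-\phi-h\chi$. This vector equals $\sum_cV_cf_c$, where
$$f_1=P_1\mathbf 1+\psi_1-\eta\chi,\qquad f_c=P_c\mathbf 1+\psi_c\quad(c\ne1).$$
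The sum of $f_c$ is $uQ'_c$, where $Q'_1=Q_1-2\eta$ and $Q'_c=Q_c$ otherwise. Since $Q'_c\ge0.9R^2$,
$$\|f_c-\gamma Q'_c\mathbf 1\|_\infty\le2+R+2\eta\le Q'_c/4.$$
Lemma 7 decomposes each $f_c$ using $O(\log k)$ distinct sets. All the sets together, counted with multiplicity, sum to $u\mathbf 1$, so there are $q$ of them. The bounds on the number of distinct sets follow from (10). ∎

## IV. Numerical Examples

### A. One additional direction

Let $B\ge2$, $M=KB+1$ and $L\ge K-1$. Then (2) gives $N\ge2M/(B+1)$. Equality holds whenever $g=M/(B+1)$ is an integer.

Indeed, $g\equiv1\pmod B$ in that case. Take $g$ sectors, arrange the other $g$ directions on a ring, and include all $g$ arcs of length $B$. Let the missed set consist of a uniform sector and a uniform point of the ring. The rest of the ring is tiled by arcs, so Lemma 4(b) applies.

| $B$ | $M$ | Block length | $N(M-1,B,L)$ | $N(M,B,L)$ |
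|---|---|---|---|---|
| 3 | 16 | $L\ge4$ | 5 | 8 |
| 7 | 64 | $L\ge8$ | 9 | 16 |
| 31 | 1024 | $L\ge32$ | 33 | 64 |

The first row is one of the cases plotted in [1], where the first probe alone ranges over 560 patterns.

### B. Dependence on the block length

Let $B=2$, let $M\ge5$ be odd, and let $L<K$. Then
$$N(M,2,L)=\Big\lceil\frac{M+1/\delta}{2}\Big\rceil.$$
The lower bound is (2). For the upper bound, let $M'$ be the least odd integer at least $1/\delta$. The $M'$ adjacent pairs on a ring of $M'$ directions contain an $(M'-1)/2$-sweep. Lemmas 5 and 4(a) then give an optimal codebook of size $(M+M')/2$. For $M=17$, the minimum is 10 for $L\le5$, 11 for $L=6$, and 12 for $L=7$.

## V. Conclusion

The capacity of the BBP channel is a continuous function of $B/M$, but the smallest codebook that attains it depends on the arithmetic of this ratio. For $M>2B$, disjoint sectors suffice when $B\mid M$. Otherwise $\Theta(\nu+\tau)$ further patterns are necessary and sufficient.

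Our bounds leave the leading constant of this excess open in two regimes: when $\nu$ and $\tau$ are comparable, and when $\tau$ dominates, $L\ge K$ and $\sigma$ is comparable to $\tau$. All the results concern exact attainment of capacity. The tradeoff between codebook size and a small loss of rate is not treated here.

## References

[1] S. Li and G. Caire, "On the capacity of 'beam-pointing' channels with block memory and feedback: The binary case," *56th Asilomar Conf. Signals, Systems, and Computers*, 2022.

[2] G. Kramer, "Information networks with in-block memory," *IEEE Trans. Inf. Theory*, 2014; arXiv:1206.5389, Theorem 2.

[3] S. Li and G. Caire, "On the capacity and state estimation error of 'beam-pointing' channels: The binary case," *IEEE Trans. Inf. Theory*, 2023.

[4] S. Li, M. Chen, S. Li, and G. Caire, "On secrecy capacity of binary beampointing channels with block memory and feedback," arXiv:2508.20980.

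[5] S. Li, S. Li, and G. Caire, "On the sensing capacity of Gaussian 'beam-pointing' channels with block memory and feedback," arXiv:2508.20997.

[6] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inform. Control*, 1971.

[7] M. Baniasadi, A. Favano, L. Barletta, and A. Dytso, "An improved lower bound on support size of capacity-achieving inputs for the binomial channel: Extended version," arXiv:2605.12472.

[8] M. Cai, J. N. Laneman, and B. Hochwald, "Beamforming codebook compensation for beam squint with channel capacity constraint," arXiv:1705.04441.

[9] R. A. Brualdi, R. Manber, and J. A. Ross, "On the minimum rank of regular classes of matrices of zeros and ones," *J. Combin. Theory Ser. A*, 1986.

[10] L. K. Jørgensen, "Rank of adjacency matrices of directed (strongly) regular graphs," *Linear Algebra Appl.*, 2005.

[11] N. Alon, D. J. Kleitman, C. Pomerance, M. Saks, and P. Seymour, "The smallest $n$-uniform hypergraph with positive discrepancy," *Combinatorica*, 1987.

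[12] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, 1994.

[13] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, 1997.

[14] R. Shah, "Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$," arXiv:2006.04701.

[15] "Hankel ranks of algebraic digits and multiplicative approximation at prescribed rank," arXiv:2612.32774, Lemma 6.8.

[16] "Positive discrepancy and the denominators of binary matrices," arXiv:2612.28495.
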